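# The effect of the capacities on the successive algorithm for the multiple knapsack problem

Claude

*Autonomous unpublished manuscript*

**Abstract** The successive algorithm for the multiple knapsack problem fills the knapsacks in nondecreasing order of capacity, each with a most profitable set of the remaining items. It always earns at least half of the optimum, and for two and three knapsacks its worst-case ratio is known to jump as the capacities vary. This paper asks which capacities are bad for the algorithm when the number of knapsacks is arbitrary. For every capacity vector, we determine the excess of the ratio over $1/2$ up to an absolute constant factor. For every number $m\ge2$ of knapsacks, we describe the worst capacity vectors exactly, by inequalities of Fibonacci type. We also prove that the worst ratio over any number of knapsacks with integer capacities at most $C$ is $\frac12+\frac{1+o(1)}{4\log_\varphi C}$ as $C\to\infty$, where $\varphi$ is the golden ratio.

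**Keywords** Multiple knapsack problem · Successive algorithm · Worst-case ratio · Fibonacci numbers

## 1 Introduction

An instance of the multiple knapsack problem (MKP) consists of items, each with a positive profit and a positive weight, and $m$ knapsacks with capacities $c_1,\dots,c_m$. One looks for disjoint sets of items, one fitting into each knapsack, with the largest total profit. The case $m=1$ is the 0-1 knapsack problem (KP).

MKP has polynomial time approximation schemes (Chekuri and Khanna 2005; Jansen 2009), but these are far more involved than the methods available for KP (Kellerer et al. 2004). It is therefore common to solve one KP for each knapsack in turn. The exact algorithms of Martello and Toth (1981) and Pisinger (1999) build feasible solutions by such successive filling. The analogous heuristic for bin packing is analyzed by Caprara and Pferschy (2004) and Epstein et al. (2009).

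With an exact KP solver, successive filling in any order earns at least $1/2$ of the optimum (Chekuri and Khanna 2005). This is a case of a general bound for greedy algorithms (Fisher et al. 1978). For identical knapsacks the general theory gives $1-1/e$; see Chekuri and Gamzu (2009). Wang and Xing (2009) study the nondecreasing order and find the worst-case ratio for every choice of two or three capacities. For three knapsacks the ratio takes six values, from $3/5$ to $3/4$, and an arbitrarily small change of the capacities can move it from one extreme to the other. They leave four or more knapsacks open.

Their table raises a question that, to our knowledge, has not been studied: *what property of the capacities makes the algorithm perform badly?* This paper answers it for any number of knapsacks. Roughly speaking, the ratio is close to $1/2$ exactly when the large capacities accumulate below some value $t$, with their distances from $t$ spread over many scales. We measure this by an explicit parameter that gives the excess over $1/2$ within a constant factor. It follows, for example, that arithmetic and geometric progressions of any length keep the ratio bounded away from $1/2$. We also find all the worst capacity vectors, and the sharp asymptotic ratio for bounded integer capacities.

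Section 2 fixes the notation and lists the results. Section 3 proves them. Section 4 extends the guarantees to approximate KP solvers.

## 2 Preliminaries

### 2.1 Notations

Let $c=(c_1,\dots,c_m)$ with $0<c_1\le\dots\le c_m$. We write $p(X)$ and $w(X)$ for the profit and weight of a set $X$ of items. Following Wang and Xing (2009), the algorithm is called $H^m$.

**Algorithm $H^m$.** For $i=1,\dots,m$, put into knapsack $i$ a most profitable set $S_i$ of unpacked items with $w(S_i)\le c_i$.

Let $z_i=p(S_i)$ and $z=\sum_i z_i$. Let $O_1,\dots,O_m$ be an optimal solution, with profit $z^*>0$. The *worst-case ratio* $\rho(c)$ is the infimum of $z/z^*$ over all sets of items and all ways of breaking ties. The treatment of ties does not affect the infimum: adding $\eta^i$ to the profit of each item of $S_i$, for a small $\eta>0$, makes a given run the only one.

For $i<j$, a nonempty set $S_i\cap O_j$ is a *piece* of knapsack $i$, and $j$ is its *host*. Let $A_i$ be the union of the pieces of $i$, and let

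$$R_j=O_j\setminus(S_1\cup\dots\cup S_{j-1}),\qquad L_j=O_j\setminus(S_1\cup\dots\cup S_m).$$

We call $L_j$ the *leftover* of $j$, and put $\ell_j=p(L_j)$ and $\ell=\sum_j\ell_j$. The *room* of $j$ is $r_j=c_j-w(L_j)$. The pieces hosted by $j$ weigh at most $r_j$ in total.

For an interval $I$, let $\nu I$ be the number of knapsacks with capacity in $I$. For a set $T$ of knapsacks, let $V(T)$ be its total capacity, and put $V_j=V(\{i:c_i\ge c_j\})$. Finally, $\varphi=(1+\sqrt5)/2$, and $F_1=F_2=1,\ F_3=2,\dots$ are the Fibonacci numbers.

### 2.2 Summary of results

Consider a window $[s,t)$ with $0<t/2\le s\le t$ and $s\le 2c_m$. Define

$$f_1=\nu[s/2,s),\qquad f_2=\max_{s\le y<t}\nu\Big[y,\frac{y+t}2\Big],\qquad f_3=\frac2t\sum_{c_i\ge t}c_i,$$

with $f_2=0$ if $s=t$. Thus $f_1$ counts the knapsacks just below the window, $f_2$ counts those on the most crowded scale of distance from $t$, and $f_3$ measures the capacity above the window. Put

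$$\kappa(c)=\inf_{s,t}\ \frac{f_1+f_2+f_3}{\nu[s/2,\infty)}. \tag{1}$$

Knapsack $m$ makes the numerator at least 1, and $s=t=2c_m$ gives the quotient 1. Hence $1/m\le\kappa(c)\le1$.

The worst capacity vectors turn out to be those that satisfy

$$c_j-c_{j-1}>c_m-c_{j+1}+\max\{0,\,c_m-2c_1\},\qquad j=2,\dots,m, \tag{2}$$

where $c_{m+1}=c_m$. For $m=3$ this says $c_1<c_2<c_3$, $c_1+c_2>c_3$ and $2c_1>c_2$, which is the region where Wang and Xing (2009) obtain $3/5$.

Table 1 collects the results. Its last three rows concern the worst case over all $m$ and all capacity vectors of the stated kind.

**Table 1** Worst-case ratios of $H^m$

| Capacities | Ratio | Statement |
|---|---|---|
| $c$ satisfies (2), $m\ge2$ | $\frac m{2m-1}$, and larger for every other $c$ | Theorem 1 |
| Any given $c$ | between $\frac12+\frac{\kappa(c)}{6000}$ and $\frac12+\kappa(c)$ | Theorem 2 |
| At most $d$ distinct values | $\frac12+\Theta(1/d)$ | Corollary 2 |
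| Nondecreasing gaps $c_{i+1}-c_i$ | at least $\frac12+\frac1{12000}$ | Corollary 2 |
| Integers at most $C$ | $\frac12+\frac{1+o(1)}{4\log_\varphi C}$ | Theorem 3 |

## 3 The worst-case ratios of $H^m$

Our lower bounds rest on the following observation, which is immediate from the choice of $S_i$.

**Lemma 1** (Wang and Xing 2009) *If $X$ is disjoint from $S_1,\dots,S_{i-1}$ and $w(X)\le c_i$, then $p(X)\le z_i$.*

### 3.1 The worst capacity vectors

**Lemma 2** *The infimum $\rho(c)$ is attained.*

*Proof* Take an instance, a run and an optimal solution. Delete the items that neither solution packs. Merge any items that have the same destination in the run and the same destination in the optimal solution, where staying unpacked counts as a destination. These steps only remove options, so the run stays valid and $z,z^*$ do not change. Thus fewer than $(m+1)^2$ items suffice.

Such instances fall into finitely many types, where a type records the sets $S_i$ and $O_j$ and which subsets fit into which knapsacks. Fix weights realizing a type. Minimize $\sum_i p(S_i)$ over nonnegative profits, subject to $\sum_jp(O_j)=1$ and the inequalities of Lemma 1. This linear program has an optimal solution. After the items of zero profit are deleted, it gives a run whose ratio is at most that of every instance of the type. □

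The inequality in the next theorem is a simple averaging bound, and we claim no novelty for it. The same fraction occurs in an on-line problem with unequal bins (Epstein and Favrholdt 2003). Our concern is the case of equality.

**Theorem 1** *Let $m\ge2$. Then $\rho(c)\ge m/(2m-1)$, with equality if and only if (2) holds.*

*Proof* Put $P_j=O_j\setminus(S_1\cup\dots\cup S_{m-1})$. Lemma 1 gives $p(P_j)\le\min\{z_j,z_m\}$, so

$$z^*\le\sum_{i<m}z_i+\sum_{j\le m}p(P_j)\le z+\sum_{j<m}\frac{(m-1)z_j+z_m}{m}=\frac{2m-1}{m}\,z. \tag{3}$$

Suppose that $\rho(c)=m/(2m-1)$. By Lemma 2, some instance gives equality throughout (3). After scaling, $p(P_j)=z_j=1$ for all $j$, and the optimal solution contains $S_1,\dots,S_{m-1}$. No item of $S_i$ lies in $O_j$ with $j\le i<m$, since adding it to $P_j$ would contradict Lemma 1. Thus $S_i=A_i$ for $i<m$.

Write $a_i=w(S_i)$, $b_j=w(P_j)$ and $g=\max\{0,c_m-2c_1\}$. Lemma 1 at step $m$ gives $b_j+b_k>c_m$ for $j\ne k$. Since $b_1\le c_1$, we get

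$$b_j>c_m-c_1\quad(2\le j\le m),\qquad b_j+b_{j+1}>c_m+g\quad(2\le j<m). \tag{4}$$

By the first inequality, the pieces hosted by any one knapsack fit together into knapsack 1, so their profit is at most 1. Knapsack $m$ hosts all of $S_{m-1}$, and hence nothing else. Then knapsack $m-1$ hosts all of $S_{m-2}$, and so on. Therefore $a_i\le c_{i+1}-b_{i+1}$ for $i<m$.

For $2\le j<m$, Lemma 1 and (4) give

$$c_{j-1}<a_{j-1}+a_j<c_j+c_{j+1}-c_m-g,$$

which is (2). They also give $c_{m-1}<a_{m-1}+b_m\le c_m$ and $c_{m-1}<a_{m-1}+b_1<2c_1$. These two inequalities are (2) for $j=m$.

For the converse we use the following instance, which follows the pattern of Instances 11 and 12 of Wang and Xing (2009).

**Instance 1** Assume (2), and let $b=(c_m+g)/2+\eta$ with $\eta>0$ small. The items are listed in Table 2.

**Table 2** The items of Instance 1

| Weight | $a_i=c_{i+1}-b$ | $c_1$ | $b$ |
|---|---|---|---|
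| Number | one for each $i<m$ | 1 | $m-1$ |
| Profit | 1 | 1 | 1 |

We have $c_2>c_1+g\ge(c_m+g)/2$ and $b>\max\{c_m/2,\,c_m-c_1\}$. Hence $0<a_1<\dots<a_{m-1}<\min\{c_1,b\}$. All items can be packed, with weight $c_1$ in knapsack 1 and weights $a_i,b$ in knapsack $i+1$. So $z^*=2m-1$.

Let the algorithm take the item $a_i$ at each step $i<m$. This is a valid run, because no two remaining items fit. For $i\le m-2$, the lightest pair weighs $c_{i+1}+c_{i+2}-c_m-g-2\eta>c_i$ by (2). For $i=m-1$, we have $a_{m-1}+b=c_m>c_{m-1}$ and $a_{m-1}+c_1\ge c_m-g-\eta>c_{m-1}$. At step $m$, both $c_1+b$ and $2b$ exceed $c_m$. Thus $z=m$. □

**Corollary 1** *For $m\ge2$, the least value of $c_m$ among integer vectors with $\rho(c)=m/(2m-1)$ is $2F_{m+1}-2$.*

*Proof* Put $d_j=c_m-c_j$. For integers, (2) reads $d_{j-1}\ge d_j+d_{j+1}+g+1$, with $d_m=d_{m+1}=0$. By induction, $d_1\ge(g+1)(F_{m+1}-1)$. Hence $c_m\ge2d_1-g\ge2F_{m+1}-2$. The vector $c_j=2F_{m+1}-1-F_{m-j+2}$ has $g=0$, satisfies (2), and attains the bound. □

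The first of these vectors are $(1,2)$, $(2,3,4)$, $(4,6,7,8)$ and $(7,10,12,13,14)$.

### 3.2 Arbitrary capacities

We first write $2z-z^*$ as a sum of losses, one for each knapsack. We then show that a knapsack with a small loss has a rigid structure, and count how many such knapsacks the capacities allow.

#### 3.2.1 Losses and regular knapsacks

Define

$$e_i=(z_i-p(R_i))+(z_i-p(A_i)),\qquad \delta_i=(z_i-\ell_i)+(z_i-p(A_i)),\qquad D=\sum_ie_i.$$

Every bracket is nonnegative by Lemma 1. The sets $R_i$ and $A_i$ partition the optimal solution, so $D=2z-z^*$. The items of the sets $R_j\setminus L_j$ lie in the sets $S_i\setminus A_i$, so $\sum_j(p(R_j)-\ell_j)\le\sum_i(z_i-p(A_i))$. It follows that

$$z-\ell\le D,\qquad\sum_i\delta_i\le2D,\qquad\frac z{z^*}-\frac12=\frac D{2z^*}\ge\frac D{4\ell+2D}. \tag{5}$$

Our task is thus to bound $\ell$ in terms of $D$.

The *slack* of knapsack $i$ is $\sigma_i=\max\{r_i,\ c_i-w(A_i)\}$. Let $X$ be a union of leftovers of knapsacks other than $i$. Adding $X$ to $L_i$ or to $A_i$ and applying Lemma 1 shows that

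$$w(X)\le\sigma_i\ \Longrightarrow\ p(X)\le\delta_i. \tag{6}$$

Given $0<\xi\le1$, call knapsack $j$ *cheap* if $\sum_{i:\,\sigma_i>c_j}\sigma_i\ge\xi V_j$.

**Lemma 3** *The leftovers of the cheap knapsacks have total profit at most $4D/\xi$.*

*Proof* Take the cheap knapsacks $j$ in nonincreasing order of capacity. For each, distribute a volume $\xi c_j$ among the knapsacks $i$ with $\sigma_i>c_j$, so that no $i$ receives more than $\sigma_i$ overall. This is possible because the volume distributed up to and including $j$ is at most $\xi V_j$. Let $y_{ij}c_j$ be the volume that $i$ receives from $j$. Then $\sum_iy_{ij}=\xi\le1$.

For fixed $i$, the numbers $y_{ij}$ form a fractional solution of a KP with capacity $\sigma_i$, whose objects have sizes $c_j<\sigma_i$ and profits $\ell_j$. Here $j\ne i$, since $\sigma_i\le c_i$. When every object fits, the fractional optimum of a KP is at most twice the integral optimum (Kellerer et al. 2004). So (6) gives $\sum_jy_{ij}\ell_j\le2\delta_i$. Sum over $i$ and use (5). □

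The other leftovers are treated by thresholds. For $0<\theta\le\max_j\ell_j$, let $L^*$ be a lightest leftover of profit at least $\theta$, with ties broken by index, and put $\beta=\beta(\theta)=w(L^*)$. Call knapsack $i$ *regular* for $\theta$ if

$$z_i-\delta_i\ge\theta,\qquad\delta_i<\theta/2,\qquad L_i\ne L^*.$$

For $\theta>\max_j\ell_j$, no knapsack is regular. Let $\Lambda=\Lambda(\theta)$ be the set of knapsacks that have $z_i\ge\theta$ and are not regular.

A knapsack $i$ with $L_i\ne L^*$ belongs to $\Lambda(\theta)$ only if $\theta\in(0,2\delta_i]\cup(z_i-\delta_i,z_i]$, a set of measure at most $3\delta_i$. For $i=m$ the measure is at most $z_m$, and $z_m\le\delta_m$ because $A_m=\emptyset$. The knapsack that owns $L^*$ adds at most one member for each $\theta\le\max_j\ell_j\le z_m$. Therefore

$$\int_0^\infty|\Lambda(\theta)|\,d\theta\le3\sum_i\delta_i\le6D. \tag{7}$$

Now fix $\theta\le\max_j\ell_j$. By Lemma 1, every knapsack with $c_i\ge\beta$ is regular or lies in $\Lambda$. Also $m\in\Lambda$. Put $W=\sum_{i\in\Lambda}\sigma_i$. If knapsack $k$ is not cheap, then

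$$W\le|\Lambda|\,c_k+\xi V_k. \tag{8}$$

A regular knapsack $i$ is *whole* if one of its pieces has profit at least $z_i-\delta_i$, and *split* otherwise. Its *core* $K_i$ is such a piece in the first case and $A_i$ in the second. In both cases $p(K_i)\ge z_i-\delta_i\ge\theta$.

**Lemma 4** *Let $i$ be regular.*

(a) *$w(L_i)\ge\beta$, $\ r_i<\beta$, and $w(K_i)>c_i-\beta\ge r_i$.*

(b) *If $i'>i$ is regular, then $w(K_i)+w(K_{i'})>c_i$.*

(c) *If $i$ is split, then $w(A_i)>2r_i$.*

*Proof* Since $\ell_i\ge z_i-\delta_i\ge\theta$, we have $w(L_i)\ge\beta$. Applying (6) to $L^*$ gives $r_i<\beta$. The sets $K_i\cup L^*$ and $K_i\cup K_{i'}$ have profit at least $z_i-\delta_i+\theta>z_i$, so neither fits into knapsack $i$. This proves (a) and (b).

For (c), put $u=z_i-\ell_i<\theta/2$, and note that $p(A_i)=z_i-\delta_i+u\ge\theta+u$. A subset of $A_i$ with profit above $u$ cannot fit together with $L_i$, so it weighs more than $r_i$. It suffices to divide $A_i$ into two such subsets.

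Every piece has profit below $z_i-\delta_i=p(A_i)-u$. If some piece has profit above $u$, take it and its complement. Otherwise, collect pieces until their profit first exceeds $u$. Their profit is then at most $2u$, and the rest has profit at least $\theta-u>u$. □

The next proof charges each piece its weight plus a bonus if it is large. This device comes from the analysis of First Fit (Johnson et al. 1974).

**Lemma 5**

(a) *The knapsacks with $c_i\ge2\beta$ have total capacity at most $10W$.*

(b) *Let $\beta\le y\le2\beta$. All but at most $10W/\beta$ of the knapsacks with $c_i\ge y$ are regular and whole and have $r_i>y/2$. In particular, $\nu[y,\beta+y/2]\le10W/\beta$.*

(c) *If $\beta/2<\alpha\le\beta$ and every core weighs at least $\alpha$, then $\nu[\beta,2\alpha)\le10W/\beta$.*

*Proof* Take $x\in[\beta/2,\beta]$ and $y\ge\beta$. Let $T=\{i:c_i\ge y\}$, which we may assume to be nonempty. Give each piece $X$ of a knapsack in $T$ the charge $w(X)$, plus a bonus $x/2$ if $w(X)>x$. Let $\Delta_i$ be the charge of the pieces of $i$ minus the charge hosted by $i$. Hosts have larger indices, so $\sum_{i\in T}\Delta_i=0$.

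For $i\in T\cap\Lambda$ we have $\Delta_i\ge w(A_i)-\frac32r_i\ge c_i-\frac52\sigma_i$. Hence

$$\sum_{i\in T\setminus\Lambda}\Delta_i+\sum_{i\in T\cap\Lambda}c_i\le\tfrac52W. \tag{9}$$

A regular knapsack has $r_i<\beta\le2x$. So it hosts at most one piece with a bonus, and none if $r_i\le x$. Lemma 4 now gives the following bounds for regular $i\in T$.

1. If $i$ is whole and $r_i>x$, then $w(K_i)>r_i>x$, so $\Delta_i\ge0$.
2. If $i$ is whole and $r_i\le x$, then $\Delta_i\ge w(K_i)-r_i\ge0$. If also $w(K_i)>x$, then $\Delta_i\ge w(K_i)-r_i+x/2$.
3. If $i$ is split and $r_i>x$, then $\Delta_i\ge r_i-x/2\ge x/2$.
4. If $i$ is split and $r_i\le x$, then $\Delta_i\ge w(K_i)/2$.

Thus all terms on the left of (9) are nonnegative. A regular knapsack with $w(K_i)>x$ contributes at least $x/2$ unless it is in case 1.

For (a), take $x=\beta$ and $y=2\beta$. Each regular $i\in T$ has $r_i<x$ and $w(K_i)>c_i-\beta\ge x$. Cases 2 and 4 give $\Delta_i\ge\min\{c_i-\frac32\beta,\ \frac12(c_i-\beta)\}\ge c_i/4$, and (9) yields the claim.

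For (b), take $x=y/2$. By Lemma 4(b), at most one regular $i\in T$ has $w(K_i)\le x$. Each member of $T\cap\Lambda$ contributes at least $2x$ to (9), so knapsack $m$ pays $x/2$ for this exception as well as for itself. Hence at most $5W/x\le10W/\beta$ members of $T$ are outside case 1. A regular knapsack with $c_i\le\beta+y/2$ has $r_i\le y/2$, which gives the last assertion.

For (c), take $y=\beta$. A regular knapsack with $c_i<2\alpha$ has $r_i<2\alpha-\beta\le\alpha$. Choose $x\in[\beta/2,\alpha)$ at least as large as all these rooms. Then every knapsack with capacity in $[\beta,2\alpha)$ contributes at least $x/2\ge\beta/4$ to (9). □

#### 3.2.2 The ratio of a given capacity vector

**Theorem 2** *For every $m$ and every capacity vector $c$,*

$$\frac12+\frac{\kappa(c)}{6000}\le\rho(c)\le\frac12+\kappa(c).$$

*Proof* Write $\kappa=\kappa(c)$ and take $\xi=\kappa/180$. Let $q(\theta)$ be the number of knapsacks $j$ that are not cheap and have $\ell_j\ge\theta$. We claim that

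$$\kappa\,q(\theta)\le122\,|\Lambda(\theta)|. \tag{10}$$

Assume $q(\theta)>0$, and let $k$ be the first knapsack counted. Then $c_k\ge\beta$ and $V_k\ge q(\theta)c_k$.

If $c_k\ge2\beta$, Lemma 5(a) and (8) give $V_k\le10|\Lambda|c_k+V_k/18$. Hence $q(\theta)\le11|\Lambda|$, and (10) holds.

Otherwise, let $\alpha$ be the minimum of $\beta$ and the weights of all cores. Consider the window with $t=2\beta$ and $s=\max\{\beta,2\alpha\}$. Put $f=f_1+f_2+f_3$ and $N=\nu[s/2,\infty)$, so that $q(\theta)\le N$ and $\kappa N\le f$.

Suppose that $s/2\le c_j<\beta$. Then $\alpha\le c_j<\beta$, so $\alpha$ is the weight of the core of a later knapsack. Lemma 1 gives $z_j\ge\theta$. Since $c_j<\beta$, knapsack $j$ is not regular, and so $j\in\Lambda$. With Lemma 5(c), this shows $f_1\le|\Lambda|+10W/\beta$. Parts (b) and (a) of that lemma give $f_2\le10W/\beta$ and $f_3\le10W/\beta$. Using (8), $c_k<2\beta$ and $V_k\le\beta(2N+f_3)$, we obtain

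$$f\le61|\Lambda|+30\xi(2N+f)\le61|\Lambda|+\frac f3+\frac f6.$$

Thus $f\le122|\Lambda|$, which proves (10).

Integrate (10) over $\theta$ and use (7). The leftovers of the knapsacks that are not cheap have total profit at most $732D/\kappa$. By Lemma 3, the others have total profit at most $720D/\kappa$. So $\ell\le1452D/\kappa$, and (5) gives $z/z^*-\frac12\ge\kappa/5810$.

The upper bound comes from the next instance.

**Instance 2** Take any window $[s,t)$ allowed in (1), and define $f$ and $N$ as above. We show that $\rho(c)\le\frac12+f/N$, and may assume $f\le N/2$. Let $M=\{i:s\le c_i<t\}$. The items are listed in Table 3, where $\eta>0$ is small; in particular $a_i<t/2$.

**Table 3** The items of Instance 2

| Weight | $a_i=c_i/2+\eta$ | $t/2$ |
|---|---|---|
| Number | one for each $i\in M$ | $\sum_{i=1}^m\lfloor2c_i/t\rfloor$ |
| Profit | 1 | 1 |

Let each knapsack take the lightest remaining items for as long as they fit, with ties broken by index. This is a valid run. A knapsack with $c_i<s/2$ takes nothing, and one with $s/2\le c_i<s$ takes at most one item. By induction, the item $a_i$ is gone after step $i$. So a knapsack $i\in M$ sees only items heavier than $c_i/2$ and takes at most one. With $f_3'=\sum_{c_i\ge t}\lfloor2c_i/t\rfloor$, we get $z\le f_1+|M|+f_3'$.

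Now fill every knapsack with items of weight $t/2$; a knapsack in $M$ holds exactly one. If $i$ and $i+f_2$ both lie in $M$, then $c_{i+f_2}>(c_i+t)/2$ by the definition of $f_2$. So $a_i$ can be added to knapsack $i+f_2$. Hence $z^*\ge2|M|-f_2+f_3'$. Since $f_3'\ge2\nu[t,\infty)$, this bound is at least $2N-2f\ge N$. Therefore

$$\frac z{z^*}-\frac12\le\frac{2f_1+f_2+f_3'}{2(2|M|-f_2+f_3')}\le\frac fN.\qquad\square$$

**Corollary 2**

(a) *If $c$ has at most $d$ distinct entries, then $\rho(c)\ge\frac12+\frac1{6000d}$. Some such vector has $\rho(c)\le\frac12+\frac1{4d-2}$.*

(b) *If the gaps $c_{i+1}-c_i$ are nondecreasing, as in an arithmetic or geometric progression, then $\rho(c)\ge\frac12+\frac1{12000}$.*

*Proof* (a) For any window, each capacity value of at least $s/2$ occurs at most $f_1+f_2+f_3$ times. So $\kappa(c)\ge1/d$. The second statement is trivial for $d=1$, and otherwise follows from Corollary 1 with $m=d$.

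(b) Suppose that the window contains the knapsacks $a,\dots,b$. Convexity gives $c_i\le(c_a+c_b)/2<(c_a+t)/2$ for $a\le i\le(a+b)/2$. Hence $f_2\ge\frac12\nu[s,t)$, and $\kappa(c)\ge1/2$. □

### 3.3 Integer capacities

Let $\rho_C$ be the infimum of $\rho(c)$ over all $m$ and all integer vectors with $c_m\le C$. To find its leading term, we must count the losses without giving away any constant factor. Lemma 6 shows that a bad instance consists mostly of groups of nearly identical knapsacks. Lemma 7 finds the loss that each group forces.

Fix $0<\gamma\le1/100$, and put

$$\lambda=\log_\varphi C,\qquad\xi=\lambda^{-3/4},\qquad\omega=\lambda^{-2/3}.$$

In this subsection the capacities are integers at most $C$, and $C$ is large in terms of $\gamma$. The symbols $O$ and $o$ refer to $C\to\infty$. They may depend on $\gamma$ but not on the instance.

For $\theta\le\max_j\ell_j$, call knapsack $i$ *clean* if it is regular and whole and

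$$c_i<2\beta,\qquad r_i>(1-\gamma)\beta,\qquad z_i<(1+\gamma)\theta. \tag{11}$$

By Lemma 4(a), a clean knapsack also satisfies

$$c_i>(2-\gamma)\beta,\qquad w(L_i)<(1+\gamma)\beta,\qquad w(K_i)>(1-\gamma)\beta. \tag{12}$$

Let $G=G(\theta)$ be the set of clean knapsacks, and let $U=U(\theta)=\{i:c_i\ge\beta\}\setminus G$. Call $\theta$ *good* if $V(U)\le\omega\beta|G|$. Since $m\in U$, a good threshold has $1\le|U|\le\omega|G|$.

**Lemma 6** *If $D\le\ell/\lambda$, then there are finitely many good thresholds $\theta$ whose sets $G(\theta)$ are pairwise disjoint and satisfy $\sum\theta\,|G(\theta)|\ge(1-\gamma-o(1))\,\ell$.*

*Proof* Consider the grid $\Gamma=\{(1+\gamma)^{a+\tau}:a\in\mathbb Z\}$. The average of $\sum_{\theta\in\Gamma}\theta|\Lambda(\theta)|$ over $\tau\in[0,1)$ equals $\int_0^\infty|\Lambda(\theta)|\,d\theta/\ln(1+\gamma)$. By (7), we can fix $\tau$ so that this sum is $O(D)$. Write $\theta'=(1+\gamma)\theta$. A clean knapsack has $\theta\le z_i<\theta'$, so the sets $G(\theta)$ for $\theta\in\Gamma$ are disjoint.

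Let $Q(\theta)$ be the set of knapsacks $j$ that are not cheap and have $\theta\le\ell_j<\theta'$. Let $\Theta$ consist of those $\theta\in\Gamma$ with $Q(\theta)\ne\emptyset$ and

$$|\Lambda(\theta)|+|\Lambda(\theta')|\le\xi|Q(\theta)|.$$

The other grid points contribute $O(D/\xi)=o(\ell)$ to $\sum\theta|Q(\theta)|$. By Lemma 3, the cheap knapsacks have leftover profit $o(\ell)$. Thus

$$\sum_{\theta\in\Theta}\theta\,|Q(\theta)|\ge(1-\gamma-o(1))\,\ell. \tag{13}$$

Fix $\theta\in\Theta$. Let $T=\{i:c_i\ge\beta\}$, which contains $Q(\theta)$. Applying (8) to the first knapsack $k$ of $Q(\theta)$ gives $W\le2\xi V_k\le2\xi V(T)$.

Let $G'$ be the set of regular whole knapsacks that satisfy the first two conditions of (11). We bound $V(T\setminus G')$ by Lemma 5. Part (a) handles the capacities of at least $2\beta$. The range $[\beta,2(1-\gamma)\beta]$ is covered by $O(1)$ intervals $[y,\beta+y/2]$, to which part (b) applies. The remaining range is handled by part (b) with $y=2(1-\gamma)\beta$. Altogether $V(T\setminus G')=O(\xi V(T))$. As $V(G')\le2\beta|G'|$, it follows that $V(T)=O(\beta|G'|)$, and so

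$$V(T\setminus G')=O(\xi\beta|G'|),\qquad|\Lambda(\theta')|=O(\xi|G'|). \tag{14}$$

A knapsack $j\in G'\setminus G$ has $z_j\ge\theta'$. If also $\ell_j<\theta'$, then $j\in\Lambda(\theta')$. We use this fact twice.

First, it applies to the members of $Q(\theta)$, so (14) gives $|G|\ge|Q(\theta)|-O(\xi|G'|)$. Each $i\in G'$ has $z_i\ge\theta$, and the grid points up to $z_i$ sum to $O(z_i)$. Hence $\sum_{\theta\in\Theta}\theta|G'|=O(z)=O(\ell)$. So (13) remains true with $G(\theta)$ in place of $Q(\theta)$.

Second, suppose that $G$ contains a knapsack $i$. Every $j\in G'$ has $w(L_j)<(1+\gamma)\beta<c_i$, so $\ell_j\le z_i<\theta'$. Hence $G'\setminus G\subseteq\Lambda(\theta')$, and (14) gives $V(U)=O(\xi\beta|G|)$. Since $\xi=o(\omega)$, the threshold $\theta$ is good. The members of $\Theta$ with $G(\theta)\neq\emptyset$ are therefore as required. □

**Lemma 7** *If $\theta$ is good, there are numbers $x_i$, $i\in U$, such that*

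$$0\le x_i\le\frac{2c_i}\beta,\qquad(1-6\gamma)\theta\,x_i\le e_i,\qquad\sum_{i\in U}x_i\ge(1-\gamma-o(1))\frac{|G|}\lambda .$$

*Proof* Let $N=|G|$ and $h=\lceil(1-\gamma)N/\lambda\rceil-1$. If $h=0$, take $x_m=1$ and all other $x_i=0$. This works because $e_m\ge z_m\ge\theta$. From now on let $h\ge1$.

*Step 1: finding a crowded block.* Let $i_1<\dots<i_N$ be the clean knapsacks, and put $d_a=2\beta-c_{i_a}$. These numbers are nonincreasing, lie in $(0,\gamma\beta)$, and have integer differences. Call an index $a\le N-2h$ *steep* if

$$d_a>d_{a+h}+d_{a+2h}.$$

The sequence $\Phi_a=d_a+d_{a+h}/\varphi$ is nonincreasing and at most $C$. If $a$ is steep, then $\Phi_a>1$ by integrality, and $\Phi_a>\varphi\,\Phi_{a+h}$ because $1+1/\varphi=\varphi$. So each residue class modulo $h$ contains at most $\lambda+1$ steep indices. The number of indices $a\le N-2h$ that are not steep is thus at least

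$$N-2h-h(\lambda+1)\ge\gamma N-3h\ge\gamma N/2 .$$

A member of $U$ lies between $i_a$ and $i_{a+h+1}$ for at most $h+1$ values of $a$, and $|U|\le\omega N$. Hence we can choose $a$, not steep, with only $O(\omega h)$ members of $U$ in this range. Put $k=i_a$ and $J=\{i_a,i_{a+1},\dots,i_{a+h+1}\}$.

Call a piece *heavy* if it weighs more than $(1-\gamma)\beta$, and *light* otherwise. The core of a clean knapsack is heavy by (12). A clean knapsack hosts at most one heavy piece, since its room is below $\beta$.

Suppose that two cores of members of $J$ are hosted in $J$, necessarily by distinct knapsacks $j$ and $j'$. Then Lemma 4 gives

$$2\beta-d_a=c_k<r_j+r_{j'}\le c_j+c_{j'}-2\beta\le2\beta-d_{a+h}-d_{a+h+1}.$$

Since $d_{a+h+1}\ge d_{a+2h}$, the index $a$ would be steep. So at least $h+1$ of these $h+2$ cores are hosted outside $J$.

*Step 2: defining the $x_i$.* Let $T=\{k,\dots,m\}\subseteq G\cup U$ and $\theta_0=(1-6\gamma)\theta$. Give each heavy piece $X$ of a knapsack in $T$ the value $\min\{1,p(X)/\theta_0\}$, and give all other pieces the value 0. For $i\in T$, let $\mathrm{out}_i$ be the value of the pieces of $i$, and let $\mathrm{in}_i$ be the value hosted by $i$. Put $x_i=\max\{0,\mathrm{in}_i-\mathrm{out}_i\}$, and put $x_i=0$ outside $T$.

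Counting heavy pieces gives $x_i\le2c_i/\beta$. A clean knapsack in $T$ has $\mathrm{in}_i\le1\le\mathrm{out}_i$, so $x_i=0$ outside $U$.

The pieces of $J$ hosted outside $J$ have value at least $h+1$. Any piece of $T\setminus J$ hosted in $J$ belongs to one of the $O(\omega h)$ members of $U$ found in Step 1. Each of these has capacity below $2\beta$, and so has at most two heavy pieces. Since $\sum_{i\in T}(\mathrm{in}_i-\mathrm{out}_i)=0$,

$$\sum_{i\in U}x_i\ge\sum_{i\in J}(\mathrm{out}_i-\mathrm{in}_i)\ge h+1-O(\omega h)\ge(1-\gamma-o(1))\frac N\lambda .$$

*Step 3: comparing $x_i$ with the loss.* Let $i\in T$ and $\mu=\lfloor c_i/((1+\gamma)\beta)\rfloor$. We have $c_k\le c_i\le\max\{2\beta,\omega\beta N\}$, so $1\le\mu\le N-1$. By (12), any $\mu$ leftovers of clean knapsacks fit into knapsack $i$. Thus $z_i\ge\mu\theta$.

Group the light pieces of $i$ into sets of weight at most $(1-\gamma)\beta$, so that at most one set is half full or less. The number of sets is at most $2c_i/((1-\gamma)\beta)+1\le6\mu$. Each set is unpacked before step $k$ and fits into knapsack $k$ together with $L_k$. Its profit is therefore at most $z_k-\ell_k<\gamma\theta$. So the heavy pieces of $i$ have profit at least $p(A_i)-6\gamma\mu\theta\ge\theta_0-(z_i-p(A_i))$, and

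$$\mathrm{out}_i\ge1-\frac{z_i-p(A_i)}{\theta_0}. \tag{15}$$

Suppose that $i$ hosts $q\ge2$ heavy pieces. Then $c_i-w(R_i)>q(1-\gamma)\beta$. So $R_i$ fits into knapsack $i$ together with $\lfloor q(1-\gamma)/(1+\gamma)\rfloor$ leftovers of clean knapsacks other than $i$. This number is at most $\mu\le N-1$, so these leftovers exist. It is at least $q-2\gamma q-1\ge(1-4\gamma)(q-1)$. Lemma 1 gives $z_i-p(R_i)\ge(q-1)\theta_0$, and hence

$$\mathrm{in}_i\le1+\frac{z_i-p(R_i)}{\theta_0}. \tag{16}$$

This is also true for $q\le1$. Subtracting (15) from (16) gives $\theta_0x_i\le e_i$. □

**Theorem 3** *As $C\to\infty$,*

$$\rho_C=\frac12+\frac{1+o(1)}{4\log_\varphi C}.$$

*Proof* We show that every instance satisfies

$$D\ge(1-8\gamma-o(1))\,\ell/\lambda. \tag{17}$$

Since $\gamma$ can be taken arbitrarily small, the lower bound then follows from (5).

We may assume $D\le\ell/\lambda$. Let $\theta_1>\theta_2>\cdots$ be the thresholds of Lemma 6, with corresponding $\beta_a$, $G_a$ and $U_a$. We must avoid using the loss of one knapsack for two thresholds, so let $E_a=U_1\cup\dots\cup U_{a-1}$.

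For $b<a$ we have $\beta_b\ge\beta_a$ and $G_b\cap G_a=\emptyset$, so $G_b\subseteq U_a$. The sets $G_b$ are disjoint and all the thresholds are good. Hence

$$V(E_a)\le\omega\sum_{b<a}V(G_b)\le\omega V(U_a)\le\omega^2\beta_a|G_a| .$$

Apply Lemma 7 to $\theta_a$. The numbers $x_i$ with $i\in U_a\cap E_a$ sum to at most $2\omega^2|G_a|=o(|G_a|/\lambda)$. Therefore

$$\sum_{i\in U_a\setminus E_a}e_i\ge(1-7\gamma-o(1))\,\frac{\theta_a|G_a|}\lambda .$$

The sets $U_a\setminus E_a$ are disjoint. Summing over $a$ and using Lemma 6 proves (17).

For the upper bound, take the largest $m$ with $2F_{m+1}-2\le C$, so that $m=\lambda+O(1)$. Instance 1 with the capacities of Corollary 1 has ratio $\frac12+\frac1{4m-2}$. □

The theorem remains true if the item weights must also be integers. For the capacities of Corollary 1, one can take $\eta=1/3$ in Instance 1 and multiply all weights and capacities by 3.

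## 4 Conclusion and extension

The ratio of the successive algorithm approaches $1/2$ along a sequence of capacity vectors if and only if $\kappa(c)$ tends to zero. Among integer capacities bounded by $C$, about $\log_\varphi C$ knapsacks with Fibonacci gaps are asymptotically the worst, however many knapsacks are allowed.

Wang and Xing (2009) also consider the algorithm $H^m_\epsilon$, which uses a $(1-\epsilon)$-approximation algorithm for each KP. Our guarantees extend to it.

**Theorem 4** *For every $c$, algorithm $H_\epsilon^m$ earns at least $(1-\epsilon)\big(\frac12+\frac{\kappa(c)}{6000}\big)z^*$. For integer capacities at most $C$, it earns at least $(1-\epsilon)\big(\frac12+\frac{1-o(1)}{4\log_\varphi C}\big)z^*$ as $C\to\infty$.*

*Proof* Redefine $z_i$ as the optimal value of the KP at step $i$, so that $(1-\epsilon)z_i\le p(S_i)\le z_i$. Lemma 1 still holds. The lower bounds of Theorems 2 and 3 use only that lemma, the feasibility of the sets $S_i$, and $p(S_i)\le z_i$. They therefore apply to $\sum_iz_i$, and the algorithm earns at least $1-\epsilon$ times this sum. □

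We have not optimized the constant 6000, and Theorem 2 does not give the exact value of $\rho(c)$. It would be interesting to know whether that value can be computed in polynomial time, and how it behaves for $c=(1,2,\dots,m)$ as $m$ grows.
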